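# How Far Ahead Is the Bayesian Prophet? A Classification of Regret in Finite-State Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vera and Banerjee showed that an online policy can stay within a constant of the prophet in resource allocation with finitely many types. We ask how far this extends when decisions also change future opportunities.

Our first result covers every Markov decision process with finitely many states and actions, bounded rewards, and i.i.d. inputs from an arbitrary distribution. The least expected regret over $T$ periods is always $O(1)$, $\Theta(\log T)$, $\Theta(\sqrt T)$ or $\Theta(T)$, and a structural criterion tells which.

Our second result adds any number of budgets that grow with the horizon. It assumes finitely many types, an action that consumes nothing, and a finite controlled state that is communicating and unichain. Around each positive budget-to-horizon ratio, the worst regret in a sufficiently wide $\sqrt T$-window is $O(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$, according as all, some or none of the optimal dual prices pass a finite test. In this class, sublinear regret at every positive ratio implies that one re-solving policy has regret bounded independently of the horizon and budgets. No non-degeneracy or uniqueness condition is needed.

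> *"Life can only be understood backwards; but it must be lived forwards."* — Søren Kierkegaard

## 1. Introduction

A hospital admitting patients, a trader timing a sale and a data center spending an energy budget must all act before seeing what comes next. A natural yardstick for such decisions is the *prophet*, who sees every input in advance. The additive loss against the prophet is called *regret*.

Vera and Banerjee [16] developed a framework for studying regret in general Markov decision processes (MDPs). They proved that in online packing and matching with finitely many types, regret can be bounded independently of the horizon and budgets. They also suggested that the approach should be useful for other problems.

In those applications the prophet's value depends only on how many arrivals of each type occur. This fails as soon as an action can occupy a server, fill a buffer or use up an option, because the order of arrivals then matters. The prophet can be linearly ahead in such problems, and later work has used other benchmarks for them [9, 17]. That leaves a basic question open: *which decision problems admit constant regret, and what happens in the others?*

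We answer this question for all finite-state problems with i.i.d. inputs and bounded rewards, and for a broad class of problems that combine a finite controlled state with large budgets.

### 1.1. Our Contributions

1. *Technical:* We express regret as a heaviest path in a random *comparison graph*. In every component where paths can survive, their weight is governed by finitely many almost additive processes. This needs no mixing assumption.
2. *Structural:* We show that finite-state problems have exactly four regret rates, and we characterize each.
3. *Algorithmic:* For allocation with a controlled state, we give one re-solving policy that attains the optimal order of regret in each regime of Theorem 2. It need not know which regime holds.

**Theorem (Informal).** *With finitely many states and actions, bounded rewards and i.i.d. inputs, the optimal regret is bounded or has order $\log T$, $\sqrt T$ or $T$. With budgets, finitely many types, a free action and a communicating unichain state, either some budget ratio forces linear regret, or regret is bounded over all horizons and budgets.*

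**Organization of the paper.** Section 2 presents the models, and Section 3 develops the comparison graph. Section 4 proves the four-rate classification (Theorem 1). Section 5 treats budgets (Theorem 2 and Corollary 1).

### 1.2. Related Work

**Constant regret in allocation.** Jasin and Kumar [11] obtained bounded loss under non-degeneracy. That condition was removed in [3, 8, 16] by comparing with the hindsight optimum, and [5] treats more general objectives that depend on counts. Our rule of following the largest coordinate of a re-solved linear program (LP) comes from [16]. With large budgets and infinitely many types, a continuum of regret exponents occurs [6], so our budgeted result needs a restriction on types.

**Controlled states.** The closest model to that of Section 5 is Chen's [9]. Chen sets the prophet aside as too strong and uses a fluid benchmark. Assuming a unique optimum and irreducibility, he obtains $O(1)$ loss under non-degeneracy and worst-case $\Theta(\sqrt T)$ loss under degeneracy. We identify when the prophet is too strong, and obtain constant regret even at degenerate budgets when all optimal prices pass our test. Vera, Banerjee and Gurvich [17] weaken the prophet for pricing and probing, and information relaxations [7] penalize it. Sinclair et al. [15] show that imitating a hindsight planner can lose a linear amount.

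**Random heaviest paths.** The prophet's value is a product of random matrices in the max-plus algebra. Laws of large numbers for such products go back to [10], and [12] proves central limit theorems under a memory-loss property. Expected values of weighted automata are studied in [13]. A transition between logarithmic and linear growth is familiar from sequence alignment [4]. Our Lemma 2 is a form of the structure theory of transition classes in symbolic dynamics [1, 2], for which we include a short proof.

## 2. Problem Setting and Overview of Results

Throughout, $c$ and $C$ are positive constants that may depend on the instance and may change between lines. They never depend on the horizon or the budgets.

### 2.1. Finite-State Problems and the Offline Benchmark

We use the model of [16] with finite sets $\mathcal S$ of states and $\mathcal A$ of actions. Each period brings an independent input $\theta$ from a known distribution on an arbitrary space. In state $s$, the controller sees $\theta$ and chooses an action $a$. It earns $\mathcal R(a,s,\theta)$ and moves to $\mathcal T(a,s,\theta)$.

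Some actions may be infeasible, but at least one is always feasible. Feasible rewards are bounded, and in Sections 3 and 4 we scale them to lie in $[-1,1]$. Inputs from a finite Markov chain are covered as well: store the previous input in the state and let $\theta$ be a random update map.

Fix an initial state $s_0$. Offline knows all $T$ inputs and earns the largest feasible total $V^{\rm off}$. Online is non-anticipating and earns $V^{\rm on}$. The optimal regret is
$$\mathrm{Reg}^\star(T)=\mathbb E[V^{\rm off}]-\sup_{\text{online policies}}\mathbb E[V^{\rm on}].$$

**Example 1 (Four rates).** A price moves by independent fair steps of $\pm1$, and a trader holds at most one share. Every online policy earns zero in expectation. The regret depends on the trading rules.

| Trading rules | Regret |
|---|---|
| Buy at the start or never; forced sale after the first fall | $O(1)$ |
| Buy once at any time; forced sale after the first fall | $\Theta(\log T)$ |
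| Buy once and sell once, at any times | $\Theta(\sqrt T)$ |
| Trade freely | $\Theta(T)$ |

Theorem 1 shows that no finite-state problem produces a fifth rate.

### 2.2. Online Allocation with a Controlled Mode

Now add $d$ resources with initial budget $B\in\mathbb R^d_{\ge0}$. We call $s\in\mathcal S$ the *mode*, since the full state also includes the remaining budget. Action $a$ consumes $A(a,s,\theta)\in\mathbb R^d_{\ge0}$ and is allowed only if the remaining budget covers it. The optimal regret is written $\mathrm{Reg}^\star(T,B)$.

A *routine* is a deterministic stationary rule that maps the mode and input to an action, ignoring budgets.

**Assumption 1.**

1. There are finitely many input types, each with positive probability.
2. For every mode and type, some feasible action is *free*, meaning that it consumes nothing.
3. Ignoring budgets, every mode can be reached from every other mode with positive probability (*communicating*), and every routine has a single recurrent class (*unichain*).

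The allocation model of [16] with multinomial arrivals has one mode. With irreducible Markov arrivals, its mode is uncontrolled.

### 2.3. Overview of Our Approach

The Bayes Selector of [16] chooses the action most likely to be optimal in hindsight. With a controlled state, it can fail even when constant regret is attainable.

**Example 2 (Procrastination).** The controller may place one free bet that the next toss of a coin is heads. Heads has probability $1/4$, and a win pays $1$. Each period of waiting before the bet costs $0.1$. Betting immediately has regret at most $1$.

With at least eleven periods left, waiting is strictly better in hindsight with probability at least $\frac34\bigl(1-(\frac34)^9\bigr)>\frac12$. The Bayes Selector therefore waits until nearly the end and has linear regret.

We instead fix a good stationary policy and study all the ways in which Offline can deviate from it. To handle budgets, we price the resources and reduce to finitely many problems without budgets.

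## 3. The Comparison Graph and Its Bottlenecks

In this section and the next, time runs forward. The inputs are $\omega_1,\omega_2,\dots$, and time $n$ is the instant after $\omega_n$.

### 3.1. A Stationary Reference Policy

Let $N_\theta(s)$ be the set of feasible successors of $s$ under input $\theta$. For $s'\in N_\theta(s)$, let $m_\theta(s,s')$ be the best reward of an action leading to $s'$. The following lemma is classical for finitely many inputs [14, Chapter 9]. The appendix proves it in general.

**Lemma 1.** *There are functions $g,h:\mathcal S\to\mathbb R$ with*
$$g(s)=\mathbb E\max_{s'\in N_\theta(s)}g(s'),\qquad g(s)+h(s)=\mathbb E\max_{s'\in N_\theta(s)}\{m_\theta(s,s')+h(s')\},$$
*and a stationary policy $\pi(s,\theta)\in N_\theta(s)$ that attains both maxima. In expectation, every online policy earns at most $Tg(s_0)+2\|h\|_\infty$, and $\pi$ earns at least $Tg(s_0)-2\|h\|_\infty$.*

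### 3.2. The Comparison Graph

A node is a pair $(s,s')$ that records the states of $\pi$ and Offline. Under input $\theta$, there is an edge from $(s,s')$ to $(\pi(s,\theta),s'')$ for each $s''\in N_\theta(s')$. Its weight is
$$m_\theta(s',s'')-m_\theta(s,\pi(s,\theta))\in[-2,2].$$
Let $F_T$ be the weight of the heaviest path from $q_0=(s_0,s_0)$ along $\omega_1,\dots,\omega_T$. This is the regret of $\pi$ on that sample path. Hence
$$F_T\ge0,\qquad \mathrm{Reg}^\star(T)=\mathbb E[F_T]+O(1).\tag{1}$$

The *pattern* of an input is the set of edges it makes available. There are finitely many patterns, and we discard those of probability zero. A path *reads* a word of patterns if its edges belong to the successive patterns.

Take the union of all patterns and keep the set $Q$ of nodes reachable from $q_0$. A *component* is a strongly connected component of this graph.

For a component $\mathcal C$, let $f_{\mathcal C}(n,n')$ be the largest weight of a path that stays in $\mathcal C$ from time $n$ to time $n'$. It equals $-\infty$ if no such path exists. This process is subadditive, so we can define its *drift*
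$$\gamma_{\mathcal C}=\inf_{n\ge1}\frac{\mathbb E f_{\mathcal C}(0,n)}n=\lim_{n\to\infty}\frac{\mathbb E f_{\mathcal C}(0,n)}n\in[-\infty,2].$$

**Definition 1.** A component is *gaining*, *neutral* or *losing* if its drift is positive, zero or negative. It is *lucrative* if, for some $n$, it contains a closed path of positive weight along $\omega_1,\dots,\omega_n$ with positive probability.

### 3.3. Bottlenecks

Heaviest paths on adjacent time intervals need not fit together. Indeed, two paths in the same component may never be able to meet. The next lemma controls this obstruction. It applies to every component with $\gamma_{\mathcal C}>-\infty$, since every word is then read by a path in $\mathcal C$.

**Lemma 2 (Bottleneck).** *Consider a finite strongly connected graph whose edges are labelled by a finite alphabet. Suppose that every word is read by some path. Then there are words $u,v$, with $u$ nonempty, and a nonempty set $M$ of nodes such that:*

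*(a) Every path reading $uv$ can be replaced by one that reads $uv$, has the same endpoints, and is in $M$ after $u$.*

*(b) For every word $x$, the relation "some path from $i$ to $j$ reads $vxu$" is a permutation of $M$.*

*Proof.* Let $J_x$ be the Boolean matrix of pairs joined by a path reading $x$. Let $I_M$ be the diagonal matrix of $M$. Property (a) says
$$J_uJ_v=J_uI_MJ_v.$$
It always holds when $M$ contains all nodes. Choose $(u,v,M)$ with this property and with $|M|$ minimal.

Since $J_{uv}\neq0$, the set $M$ is nonempty. By minimality, each node of $M$ ends a path reading $u$ and starts a path reading $v$.

Put $G_x=I_MJ_{vxu}I_M$, viewed as a relation on $M$. Property (a) gives $G_xG_y=G_{xuvy}$, so these relations form a finite semigroup. By strong connectivity, for all $i,j\in M$ some $G_x$ has $G_x(i,j)=1$.

Let $E=G_x$ be idempotent. No proper subset $M'\subset M$ satisfies $E=EI_{M'}E$. Otherwise the words $u'=uvxu$ and $v'=vxuv$ would give
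$$J_{u'}I_{M'}J_{v'}=J_uEI_{M'}EJ_v=J_uE^2J_v=J_{u'}J_{v'},$$
contradicting minimality. We draw three consequences.

- *$E$ is reflexive.* Every related pair is joined by arbitrarily long $E$-chains. A long chain repeats an interior node $l$, and transitivity gives $E(l,l)=1$. Thus $E=EI_{M'}E$ for $M'=\{l:E(l,l)=1\}$, which forces $M'=M$.
- *$E$ is antisymmetric.* If $E(i,j)=E(j,i)=1$ with $i\ne j$, then $M'=M\setminus\{j\}$ would work.
- *$E$ is the identity.* Suppose $E(i,j)=1$ with $i\neq j$, and choose $G_y$ with $G_y(j,i)=1$. Then $EG_yE$ contains all of $\{i,j\}^2$, and so does its idempotent power. This contradicts antisymmetry.

Every $G_x$ therefore has a power equal to the identity. An invertible Boolean matrix is a permutation matrix, which proves (b). $\square$

### 3.4. Laps

Fix a component $\mathcal C$ with finite drift, and take $u,v,M$ from Lemma 2. Suppose the inputs after a time $\sigma_0$ are i.i.d., except that the first $|v|$ are conditioned to spell $v$. This holds, for instance, if $\sigma_0$ separates $u$ from $v$ in the first occurrence of $uv$.

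Call $\sigma_0$ a *mark*. From any mark, skip the following $v$ and wait for the next occurrence of $uv$. Place the next mark between that $u$ and $v$.

Marks depend only on patterns, and the inputs are independent given their patterns. The stretches between marks are therefore i.i.d. Each spells a word $vxu$ and so induces a permutation of $M$.

Let $\sigma_1<\sigma_2<\cdots$ be the marks at which the product of these permutations is the identity. We call the stretches between them *laps*. The laps are i.i.d. Their lengths $\ell_k=\sigma_k-\sigma_{k-1}$ have exponential tails, because waiting times for a word and return times of a random walk on a finite group both do.

Write $\bar\ell=\mathbb E\ell_1$, and let $\nu(n)$ count the laps completed by time $n$. For $i\in M$, let $X_i(k,k')$ be the largest weight of a path in $\mathcal C$ from $i$ at time $\sigma_k$ to $i$ at time $\sigma_{k'}$. With $D=4|uv|$, we have
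$$0\le X_i(k,k'')-X_i(k,k')-X_i(k',k'')\le D\qquad(k\le k'\le k'').\tag{2}$$
The first inequality is concatenation. For the second, reroute an optimal path through $M$ at time $\sigma_{k'}$, which changes its weight by at most $D$. The node it uses must be $i$, since laps induce the identity.

Next, start the laps at the first occurrence of $uv$. Put $L_T=\max\{\sigma_0,\ell_1,\dots,\ell_{T+1}\}$, so that $\mathbb EL_T=O(\log T)$. For $0\le n\le n'\le T$,
$$f_{\mathcal C}(n,n')\le\max_{i\in M}\{X_i(0,\nu(n'))-X_i(0,\nu(n))\}+CL_T.\tag{3}$$
If $\nu(n')-\nu(n)\le3$, every term is $O(L_T)$. Otherwise, reroute the path through $M$ at times $\sigma_{\nu(n)+2}$ and $\sigma_{\nu(n')-1}$. It uses the same node at both times. The two outer pieces have length $O(L_T)$, and (2) gives (3).

**Lemma 3.** *For each $i\in M$ there is a number $\mu_i$ such that:*

*(a) $k\mu_i-D\le\mathbb EX_i(0,k)\le k\mu_i$.*

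*(b) $\mathbb E\max_{k\le N}|X_i(0,k)-k\mu_i|^4\le CN^2$.*

*(c) $\gamma_{\mathcal C}=\max_{j\in M}\mu_j/\bar\ell$.*

*(d) If $\mu_i=0$ and $\mathcal C$ is lucrative, then $\mathbb P[X_i(0,N)\ge c\sqrt N]\ge c$ for all large $N$.*

*(e) If $\mu_i=0$ and $\mathcal C$ is not lucrative, then almost surely $X_i(k,k')\ge-2D$ for all $k\le k'$.*

*Proof.* (a) By (2), $\mathbb EX_i(0,k)$ is superadditive and $\mathbb EX_i(0,k)+D$ is subadditive. Apply Fekete's lemma to both.

(b) Consider the martingale
$$Y_k=\mathbb E[X_i(0,N)\mid\text{first }k\text{ laps}]-\mathbb EX_i(0,N).$$
By (2) and (a), it differs from $X_i(0,k)-k\mu_i$ by at most $2D$. Its increments are thus at most $2\ell_k+C$ in absolute value. The inequalities of Doob and Burkholder give the claim.

(c) Part (b) gives $X_i(0,k)/k\to\mu_i$ almost surely. The subadditive ergodic theorem gives $f_{\mathcal C}(0,n)/n\to\gamma_{\mathcal C}$. Now (3) yields $\gamma_{\mathcal C}\le\max_j\mu_j/\bar\ell$. The reverse inequality follows from $X_j(0,k)\le f_{\mathcal C}(\sigma_0+|v|,\sigma_k)+2|v|$.

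(d) Fix any $W$. Since $\mathcal C$ is strongly connected and lucrative, the following event has positive probability. A path leaves $i$ at time $\sigma_0$ by reading $v$, traverses many positive closed paths, and is back at $i$ at some time $n$ with weight at least $W$. The next inputs then spell $v$.

The rule that detects lap ends has finite memory. So, whatever the history, with positive probability some $\sigma_k$ lies in $[n+|uv|,n+C]$, where $C$ is independent of $W$. By Lemma 2(b), the path extends to a node of $M$ at time $\sigma_k$. That node is $i$, because the path started from $i$ at time $\sigma_0$.

Taking $W$ large, we find $k_0$ with $\mathbb P[X_i(0,k_0)\ge2D+1]>0$. Part (a) also gives $\mathbb P[X_i(0,k_0)\le0]>0$.

Divide the first $N$ laps into groups of $k_0$. By (2), the conditional expectation of $X_i(0,N)$ given one group equals that group's own value of $X_i$, plus a constant, plus an error in $[0,2D]$. Its variance is therefore at least some $c>0$ independent of $N$. The groups are independent, so Bessel's inequality gives $\operatorname{Var}X_i(0,N)\ge cN$.

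Let $Z=X_i(0,N)-\mathbb EX_i(0,N)$. By (b) and Hölder's inequality,
$$2\,\mathbb EZ^+=\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge c\sqrt N.$$
Apply the Paley–Zygmund inequality to $Z^+$ and use (a).

(e) Almost surely every $X_i(k,k')$ is nonpositive, because it is the weight of a closed path. Suppose that $\mathbb P[X_i(0,k_0)\le-2D-\varepsilon]>0$ for some $k_0$ and $\varepsilon>0$.

Divide the laps into groups of $k_0$, and cut at both ends of every group whose value is at most $-2D-\varepsilon$. By (2), the total is at most $-\varepsilon$ times the number of these groups. This forces $\mu_i<0$, a contradiction. $\square$

## 4. Regret Guarantees for Finite-State Problems

**Theorem 1 (Four rates).** *Consider an MDP with finitely many states and actions, bounded rewards, i.i.d. inputs and a fixed initial state. Exactly one of the following holds in its comparison graph.*

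1. *Some component is gaining. Then $\mathrm{Reg}^\star(T)=\Theta(T)$.*
2. *No component is gaining, and some neutral component is lucrative. Then $\mathrm{Reg}^\star(T)=\Theta(\sqrt T)$.*
3. *Neither case above holds, and some lucrative component lies on a path from one neutral component to another. Then $\mathrm{Reg}^\star(T)=\Theta(\log T)$.*
4. *None of the cases above holds. Then $\mathrm{Reg}^\star(T)=O(1)$.*

*In each case a stationary policy attains the optimal regret up to an additive constant.*

Neutral components are places where Offline can wait without falling behind. In case 3, Offline waits for an unusually lucky stretch, exploits it, and then waits for the horizon to end. In case 4, lucky stretches help only at the two ends of the horizon.

The last assertion follows from Lemma 1. By (1), it remains to estimate $\mathbb E F_T$.

### 4.1. Upper Bounds

A path consists of at most $|Q|$ pieces inside components, joined by single edges. We bound three kinds of pieces.

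**Losing components.** If $\mathcal C$ is losing, then $\mathbb E\max\{f_{\mathcal C}(0,n_0),-W\}<0$ for suitable $n_0$ and $W$. Hence $\mathbb Ee^{\eta f_{\mathcal C}(0,n_0)}<1$ for small $\eta>0$. Subadditivity and independence give $\mathbb Ee^{\eta f_{\mathcal C}(0,n)}\le Ce^{-cn}$.

Let $f_-(n,n')$ be the largest weight of a path that uses only losing components. Summing over its sequence of components and the times at which it changes component gives
$$\mathbb Ee^{\eta f_-(n,n+k)}\le C(k+1)^{|Q|}e^{-ck}.$$
The right side is summable in $k$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality, we obtain
$$\mathbb E\max_{n\le T}f_-(0,n)^++\mathbb E\max_{n\le T}f_-(n,T)^+=O(1),\tag{4}$$
$$\mathbb E\max_{n\le n'\le T}f_-(n,n')^+=O(\log T).\tag{5}$$

**Neutral components.** Here every $\mu_i\le0$ by Lemma 3(c). Inequality (3) and Lemma 3(b) give
$$\mathbb E\max_{n\le n'\le T}f_{\mathcal C}(n,n')=O(\sqrt T).\tag{6}$$

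**Components that are not lucrative.** Almost surely, every path avoiding lucrative components has weight at most $2|Q|$. The portion up to the last visit to its initial node is closed, and so has nonpositive weight. Remove that portion and the next edge, and repeat at most $|Q|$ times.

We can now bound each case. In case 1, $F_T\le2T$. In case 2, use (5) and (6). In case 3, no neutral component is lucrative, so (5) gives $O(\log T)$.

In case 4, the portion of a path between its first and last visits to neutral components avoids lucrative components. It therefore weighs at most $2|Q|$. The portions before and after use only losing components and are covered by (4), as is a path that visits no neutral component. Thus $\mathbb EF_T=O(1)$.

### 4.2. Lower Bounds

Since $F_T\ge0$, it suffices to exhibit a heavy path with probability bounded away from zero.

Take a component with finite drift and a node $i\in M$. Choose a word $y$ that leads from $q_0$ to $i$. Condition on the inputs beginning with $yv$, which has fixed positive probability, and start laps at $\sigma_0=|y|$. For $T\ge\sigma_0$,
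$$F_T\ge X_i(0,\nu(T))-2\sigma_0-2(T-\sigma_{\nu(T)}).\tag{7}$$
For the last stretch we have followed the beginning of a closed path for the unfinished lap. Its length has an exponential tail uniformly in $T$, since $\mathbb P[T-\sigma_{\nu(T)}=k]\le\mathbb P[\ell_1>k]$.

**Case 1.** By Lemma 3(c), we can choose $i$ with $\mu_i>0$. The law of large numbers and (7) give $F_T\ge cT$ with conditional probability tending to one.

**Case 2.** Choose $i$ with $\mu_i=0$ in a lucrative neutral component. Put $N=\lfloor T/\bar\ell\rfloor$. With probability tending to one, $|\nu(T)-N|\le T^{2/3}$. Applying (2) and Lemma 3(b) to this window of laps gives
$$|X_i(0,\nu(T))-X_i(0,N)|\le T^{2/5}$$
with probability tending to one. Lemma 3(d) and (7) now give $\mathbb P[F_T\ge c\sqrt T]\ge c$.

**Case 3.** Let $\mathcal C$ and $\mathcal C'$ be the two neutral components, and use primes for objects belonging to $\mathcal C'$. Choose $i\in M$ and $i'\in M'$ with $\mu_i=\mu'_{i'}=0$.

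The lucrative component between them has a node $q$ with the following property. For some $n_0$ and $\varepsilon>0$, a block of $n_0$ inputs carries a closed path at $q$ of weight at least $\varepsilon$ with positive probability. Choose words $vy_1$ leading from $i$ to $q$, and $y_2$ leading from $q$ to $i'$.

Say that a *trial* at a lap end of $\mathcal C$ succeeds if the inputs spell $vy_1$, then form $k$ such blocks, and then spell $y_2v'$. A trial has length $H=O(k)$ and succeeds with probability at least $p^{k+1}$, for a fixed $p\in(0,1)$. Set
$$k=\left\lfloor\frac{\log T}{2\log(1/p)}\right\rfloor.$$

Trials at $\sigma_0,\sigma_H,\sigma_{2H},\dots$ depend on disjoint sets of laps, so they are independent. Each succeeds with probability at least $pT^{-1/2}$. For small $c$, with probability tending to one, the first $\lfloor cT/H\rfloor$ trials end before $T/2$ and at least one succeeds.

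Follow a heaviest path from $i$ to $i$ until the first successful trial. By Lemma 3(e), this loses at most $2D$. During the trial, gain at least $k\varepsilon-C$ and reach $i'$.

The end of that trial is a stopping time, and its last inputs are conditioned only to spell $v'$. We may therefore start laps of $\mathcal C'$ just before that $v'$. The completed laps lose at most $2D'$, and the unfinished lap loses $O(1)$ in expectation. Hence $\mathbb EF_T\ge c\log T$ for large $T$. This proves Theorem 1. $\square$

## 5. Regret Guarantees for Allocation with a Controlled Mode

We now impose Assumption 1. The state space grows with the budgets, so Theorem 1 no longer applies directly. From here on, $t$ denotes the time to go.

### 5.1. Prices and Detours

For a routine $\rho$, let $\mathcal S_\rho$ be its recurrent class. Let $r_\rho$ and $A_\rho$ be its long-run reward and consumption per period. The fluid relaxation divides time among routines:
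$$\varphi(t,b)=\max\Big\{\sum_\rho r_\rho x_\rho:\ \sum_\rho x_\rho=t,\ \sum_\rho A_\rho x_\rho\le b,\ x\ge0\Big\}.\tag{8}$$
By LP duality,
$$\varphi(t,b)=\min_{\lambda\ge0}\{\lambda\cdot b+t\,g(\lambda)\},\qquad g(\lambda)=\max_\rho\{r_\rho-\lambda\cdot A_\rho\}.$$

Let $\mathcal V$ be the finite set of prices $\lambda$ for which $(\lambda,g(\lambda))$ is a vertex of the dual polyhedron. The minimum is always attained in $\mathcal V$, so $\varphi$ is Lipschitz. For a ratio $\beta\in(0,\infty)^d$, let $\Lambda(\beta)$ be the set of minimizers at $(1,\beta)$. It is a polytope with vertices in $\mathcal V$, and $g$ is affine on it.

The *priced problem* at $\lambda$ has rewards $\mathcal R-\lambda\cdot A$ and no budgets. Let $V_\lambda(T)$ be its offline value, and let $\pi_\lambda,h_\lambda$ be given by Lemma 1. Since $\pi_\lambda$ is unichain, the function $g$ of that lemma is constant, and it equals $g(\lambda)$.

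**Definition 2.** A *profitable detour* at $\lambda$ consists of a recurrent mode of $\pi_\lambda$, a finite word of types, and a sequence of actions along that word. Starting from that mode, the actions must end in the same mode as $\pi_\lambda$ and earn strictly more priced reward. If no profitable detour exists, $\lambda$ is *detour-free*.

This is a finite test. It asks whether the comparison graph, with at most $|\mathcal S|^2$ nodes, has a positive-weight path between recurrent diagonal nodes. The next proposition shows that the answer does not depend on the choice of $\pi_\lambda$.

**Proposition 1.** *If $\lambda$ is detour-free, then $\mathbb EV_\lambda(T)\le Tg(\lambda)+C$. Otherwise $\mathbb EV_\lambda(T)\ge T(g(\lambda)+c)-C$. Both statements hold from every initial mode, with constants that may depend on $\lambda$.*

*Proof.* Suppose a profitable detour exists. The expected number of times that $\pi_\lambda$ is in its starting mode and its word follows is at least $cT-C$. A fixed fraction of these occurrences are disjoint. Offline takes those detours and otherwise follows $\pi_\lambda$.

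For the other case, apply Lemma 2 to the graph of modes, with types as letters. We first prove a merging property:

> If $s_1$ and $s_2$ are reachable from one mode along the same word, then they reach the same set of modes along $uv$.

Fix $i\in M$. By strong connectivity, some word $vx$ leads from $i$ to both $s_1$ and $s_2$. Let $j$ be the image of $i$ under the permutation induced by $vxu$.

A path from $s_1$ reading $uv$ exists, since some action is always feasible. Every such path can be rerouted through $M$, and the node used must be $j$. Thus the modes reachable from $s_1$ along $uv$ are exactly those reachable from $j$ along $v$. The same holds for $s_2$, which proves the property.

Let $n_1$ be the end of the first occurrence of $uv$ after $\pi_\lambda$ enters its recurrent class. Let $n_2$ be the start of the last occurrence within the horizon, or $0$ if there is none.

If $n_1\le n_2$, the merging property gives a path that leaves the trajectory of $\pi_\lambda$ during the first occurrence, follows Offline from $n_1$ to $n_2$, and rejoins $\pi_\lambda$ during the last occurrence. This detour is not profitable. So the regret of $\pi_\lambda$ is at most $C(n_1+T-n_2)$. That bound is trivial if $n_1>n_2$. Both $n_1$ and $T-n_2$ have bounded expectation, and Lemma 1 finishes the proof. $\square$

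### 5.2. Algorithm and Main Result

Any two recurrent classes $\mathcal S_\rho$ and $\mathcal S_{\rho'}$ intersect. Otherwise, playing $\rho$ on $\mathcal S_\rho$ and $\rho'$ elsewhere would give two recurrent classes. We can therefore reach the class of a new routine by continuing to play the old one.

**Algorithm 1 (Routine Selector).** Set $t_0=T$, and let $\rho_{-1}$ be a routine that uses only free actions. For $k=0,1,\dots$, while $t_k\ge2d+2$:

1. Find a basic optimal solution $x$ of (8) for $t_k$ and the current budget $b_k$.
2. Let $\rho_k$ maximize $x_\rho$. Set $n_k=\lfloor t_k/(2d+2)\rfloor$ and $t_{k+1}=t_k-n_k$.
3. During the next $n_k$ periods (*phase $k$*), play $\rho_{k-1}$ until the mode is in $\mathcal S_{\rho_k}$, and then play $\rho_k$.

Use a free action whenever the prescribed action exceeds the budget, and in the periods left at the end.

The algorithm solves $O(\log T)$ linear programs. A basic solution has at most $d+1$ positive coordinates, so $x_{\rho_k}\ge2n_k$.

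**Theorem 2 (All, some or none).** *Under Assumption 1, fix $\beta\in(0,\infty)^d$.*

1. *If all prices in $\Lambda(\beta)$ are detour-free, Algorithm 1 has expected regret $O(1)$, uniformly over all $T,B$ with $B/T$ in a neighborhood of $\beta$.*
2. *If some but not all are detour-free, then for each fixed $K$, Algorithm 1 has expected regret $O(\sqrt T)$ on the window $\|B-\beta T\|_\infty\le K\sqrt T$. For sufficiently large $K$,*
$$\sup_{\|B-\beta T\|_\infty\le K\sqrt T}\mathrm{Reg}^\star(T,B)=\Theta(\sqrt T).$$
3. *If none is detour-free, then $\mathrm{Reg}^\star(T,B)=\Theta(T)$ whenever $B/T\to\beta$.*

**Corollary 1 (Sublinear implies constant).** *Under Assumption 1, the following are equivalent:*

1. *$\mathrm{Reg}^\star(T,\beta T)=o(T)$ for every $\beta\in(0,\infty)^d$.*
2. *Every price in $\mathcal V$ is detour-free.*
3. *The expected regret of Algorithm 1 is bounded over all horizons, budgets and initial modes.*

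If the mode is uncontrolled, $\pi_\lambda$ maximizes the priced reward in every period, so there are no profitable detours. This recovers the constant regret of [16] for multinomial and Markov arrivals, though not its explicit constants. The next examples go beyond that setting.

**Example 3 (Queues sharing budgets).** There are several finite buffers. Each input is an arrival or a service opportunity at one of them. An arrival at buffer $k$ may be admitted if there is room, which earns $r_k$ and consumes a bundle $A_k$ of shared resources. The offline optimum depends on the order of the inputs.

A long run of service opportunities empties the system, so Assumption 1 holds. Admitting whenever possible maximizes a buffer's occupancy at all times. It therefore maximizes departures, and hence admissions, on every sample path. Doing this exactly when $r_k>\lambda\cdot A_k$ solves the priced problem with zero regret. By Proposition 1 and Corollary 1, regret is bounded over all horizons and budgets.

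**Example 4 (All three regimes).** A single server has no waiting room. Each period brings a request worth $2$, a request worth $1$, or a service opportunity, with equal probabilities. Each admission uses one unit of budget.

Here $g(\lambda)=(2-\lambda)^+/6$. A price is detour-free exactly when $\lambda\ge1$. At lower prices, Offline profits from cheap requests that it knows will block nobody. The set $\Lambda(\beta)$ is $\{2\}$ for $\beta<1/6$, is $[0,2]$ for $\beta=1/6$, and is $\{0\}$ for $\beta>1/6$. These are the three cases of Theorem 2, in order.

### 5.3. Upper Bounds

Let $\Delta_\lambda(a,s,\theta)\ge0$ be the amount by which action $a$ falls short of the maximum in the second equation of Lemma 1, applied to the priced problem. Telescoping that equation shows that any online policy has total priced reward
$$P_\lambda=Tg(\lambda)+Z_\lambda-\sum_{\text{periods}}\Delta_\lambda+O(1),\tag{9}$$
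where $Z_\lambda$ is a sum of $T$ bounded martingale differences. In particular, every budget-feasible online policy satisfies
$$\mathbb EV^{\rm on}\le\varphi(T,B)+C.\tag{10}$$

For a routine $\rho$, put $\delta_\lambda(\rho)=g(\lambda)-r_\rho+\lambda\cdot A_\rho$. This is the stationary mean of $\Delta_\lambda$ under $\rho$. If it is zero, every action of $\rho$ on $\mathcal S_\rho$ has $\Delta_\lambda=0$. Define also the duality gap
$$\Gamma_\lambda(t,b)=\lambda\cdot b+tg(\lambda)-\varphi(t,b)\ge0.$$

Let $\iota$ count the periods of phase $0$ before the mode enters $\mathcal S_{\rho_0}$, so that $\mathbb E\iota\le C$. The next lemma says that a single price, chosen after the fact, justifies almost all of the algorithm's decisions.

**Lemma 4.** *For each $\eta>0$ there are a random price $\hat\lambda\in\mathcal V$ and a random integer $\tau$, with $\mathbb E\tau\le C_\eta$ for all $T,B$, such that:*

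*(a) Outside the first $\iota$ and last $\tau$ periods, every action of Algorithm 1 has $\Delta_{\hat\lambda}=0$.*

*(b) The final budget satisfies $\hat\lambda\cdot b_{\rm end}\le C\tau$.*

*(c) $\Gamma_{\hat\lambda}(T,B)\le\eta T$.*

*Proof.* Fix a small $\varepsilon>0$. Call phase $k$ *typical* if, when played without regard to the budget, it ends in $\mathcal S_{\rho_k}$ and its consumption is within $\varepsilon n_k$ of $n_kA_{\rho_k}$ in every coordinate.

Hitting times and deviations of empirical averages in a finite unichain Markov chain have exponential tails. Given the past, phase $k$ is therefore atypical with probability at most $Ce^{-ct_k}$, where the constants depend on $\varepsilon$.

Let $k^*$ be the first atypical phase, or the index at which the loop ends if there is none. Set $\tau=t_{k^*}$. Since the $t_k$ are distinct integers, $\mathbb E\tau$ is bounded.

*Feasibility.* Take $\varepsilon$ at most half the smallest positive entry of any $A_\rho$. We check by induction that the budget blocks no action in a phase $k<k^*$. Consider a resource $i$.

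- If $A_{\rho_k,i}>0$, then $b_{k,i}\ge2n_kA_{\rho_k,i}$. The phase leaves at least $\varepsilon n_k$ units.
- If $A_{\rho_k,i}=0<A_{\rho_{k-1},i}$, the phase uses at most $\varepsilon n_k\le\varepsilon n_{k-1}$ units. The preceding phase left that much.
- If both entries vanish, the phase does not use the resource. Each routine is either free or played only on its recurrent class.

*The price.* Let $\hat\lambda\in\mathcal V$ be optimal at $(t_{k^*},b_{k^*})$. Then
$$\hat\lambda\cdot b_{\rm end}\le\hat\lambda\cdot b_{k^*}=\varphi(\tau,b_{k^*})-\tau g(\hat\lambda)\le C\tau,$$
which is (b).

Write $\Gamma_k=\Gamma_{\hat\lambda}(t_k,b_k)$ and $\delta_k=\delta_{\hat\lambda}(\rho_k)$. For $k<k^*$, the optimal solution $x$ of phase $k$ gives
$$\Gamma_k\ge x_{\rho_k}\delta_k\ge2n_k\delta_k.$$
Removing $n_k$ units of $\rho_k$ from $x$ leaves an optimal solution at $(t_{k+1},b_k-n_kA_{\rho_k})$. Thus, with $\kappa$ a common Lipschitz constant of the functions $\Gamma_\lambda$ for $\lambda\in\mathcal V$,
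$$|\Gamma_{k+1}-\Gamma_k+n_k\delta_k|\le\kappa\varepsilon n_k.$$

We prove by backward induction that $\Gamma_k\le\kappa\varepsilon t_k$, starting from $\Gamma_{k^*}=0$. The last two displays and the induction hypothesis give
$$n_k\delta_k\le\Gamma_{k+1}+\kappa\varepsilon n_k\le\kappa\varepsilon t_k.$$
Hence $\delta_k\le(4d+4)\kappa\varepsilon$. Only finitely many values $\delta_\lambda(\rho)$ occur with $\lambda\in\mathcal V$, so for small $\varepsilon$ this forces $\delta_k=0$. It follows that $\Gamma_k\le\Gamma_{k+1}+\kappa\varepsilon n_k\le\kappa\varepsilon t_k$, completing the induction.

After the first $\iota$ periods and before phase $k^*$, the algorithm plays only these routines, each on its recurrent class. This proves (a). Choosing $\kappa\varepsilon\le\eta$ proves (c). $\square$

For every $\lambda$ we have $V^{\rm on}=P_\lambda+\lambda\cdot(B-b_{\rm end})$. Take $\lambda=\hat\lambda$ and apply (9) and Lemma 4. Since $\mathbb E\max_{\lambda\in\mathcal V}|Z_\lambda|\le C\sqrt T$, Algorithm 1 satisfies
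$$\mathbb EV^{\rm on}\ge\varphi(T,B)-C\sqrt T\quad\text{for all }T,B\text{ and initial modes}.\tag{11}$$
Weak duality also gives, on every sample path and for every $\lambda\ge0$,
$$V^{\rm off}\le\lambda\cdot B+V_\lambda(T).\tag{12}$$

*Proof of Theorem 2, part 1.* Every $\lambda\in\mathcal V\setminus\Lambda(\beta)$ has $\Gamma_\lambda(1,\beta)>0$. For small $\eta$ and $B/T$ near $\beta$, Lemma 4(c) therefore places $\hat\lambda$ in $\Lambda(\beta)$. In particular, $\hat\lambda$ is detour-free.

The price $\hat\lambda$ depends on the future, so we cannot substitute it into the expectation bound of Proposition 1. Instead, for each fixed detour-free $\lambda\in\mathcal V$, define a *shadow policy* for the priced problem. It copies Algorithm 1 for the first $\iota$ periods. It continues to copy until the algorithm first prescribes an action with $\Delta_\lambda>0$, and from then on it plays $\pi_\lambda$.

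The shadow policy is non-anticipating. Let $\tilde P_\lambda$ be its priced reward. By (9) and Proposition 1,
$$V_\lambda(T)-\tilde P_\lambda\ge0\ \text{ on every path},\qquad\mathbb E[V_\lambda(T)-\tilde P_\lambda]\le C.$$

By Lemma 4(a), the shadow policy for $\hat\lambda$ agrees with the algorithm before the last $\tau$ periods. Combining this with (12) and Lemma 4(b),
$$V^{\rm off}-V^{\rm on}\le V_{\hat\lambda}(T)-P_{\hat\lambda}+\hat\lambda\cdot b_{\rm end}\le\sum_{\substack{\lambda\in\mathcal V\\ \text{detour-free}}}\bigl(V_\lambda(T)-\tilde P_\lambda\bigr)+C\tau.\tag{13}$$
The last step uses the nonnegativity of every summand. The right side has bounded expectation. $\square$

*Proof of the upper bound in part 2.* Choose a detour-free $\lambda\in\Lambda(\beta)$. On the window, (12) and Proposition 1 give
$$\mathbb EV^{\rm off}\le\lambda\cdot B+Tg(\lambda)+C\le\varphi(T,B)+O(\sqrt T).$$
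Now use (11). $\square$

### 5.4. Lower Bounds

*Proof of Theorem 2, part 3.* Fix a recurrent mode $s^\circ$ of the free routine. The function $\mathbb EV_\lambda(n)-ng(\lambda)$ is $Cn$-Lipschitz in $\lambda$. By Proposition 1 and compactness, starting from $s^\circ$,
$$\mathbb EV_\lambda(n)-ng(\lambda)\ge cn\qquad\text{for all }\lambda\in\Lambda(\beta)\text{ and all large }n.$$
There are finitely many deterministic anticipating rules for $n$ periods, and $g$ is affine on $\Lambda(\beta)$. By the minimax theorem, one randomized anticipating rule has this expected advantage at all $\lambda\in\Lambda(\beta)$ simultaneously.

A *round* runs this rule and then plays the free routine until the mode is $s^\circ$ again. The expected return time is bounded independently of $n$. For a large fixed $n$, the mean duration $t^\circ$, reward $r^\circ$ and consumption $A^\circ$ of a round thus satisfy
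$$r^\circ-\lambda\cdot A^\circ-t^\circ g(\lambda)\ge1\qquad\text{for all }\lambda\in\Lambda(\beta).$$

Offline travels to $s^\circ$ for free, plays $m=\lfloor\varepsilon T\rfloor$ independent rounds, and then runs Algorithm 1. For small $\varepsilon$, the rounds fit within the budget because $\beta>0$.

By the law of large numbers, the remaining time and budget are $(T-mt^\circ,B-mA^\circ)+o(T)$ with probability tending to one. Their ratio is close enough to $\beta$ that the dual minimum is attained in $\Lambda(\beta)$. The remaining inputs are fresh, so (11) gives
$$\mathbb EV^{\rm off}\ge mr^\circ+\min_{\lambda\in\Lambda(\beta)}\{\lambda\cdot(B-mA^\circ)+(T-mt^\circ)g(\lambda)\}-o(T)\ge\varphi(T,B)+m-o(T).\tag{14}$$
Together with (10), this gives linear regret. The matching upper bound holds because rewards are bounded. $\square$

We need one more observation: every $\lambda\in\mathcal V$ has a ratio $\beta_\lambda>0$ with $\Lambda(\beta_\lambda)=\{\lambda\}$. Indeed, each vertex uniquely minimizes some linear objective. All positive coordinate directions are recession directions of the dual polyhedron, so that objective has strictly positive coefficients. We normalize its time coefficient to one.

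*Proof of the lower bound in part 2.* The function $\mathbb EV_\lambda(T)-Tg(\lambda)$ is convex on $\Lambda(\beta)$. By Proposition 1, some vertex $\lambda$ of $\Lambda(\beta)$ therefore has a profitable detour. Put
$$n=\lceil K'\sqrt T\rceil,\qquad B=n\beta_\lambda+(T-n)\beta.$$

Offline solves the first $n$ periods with budget $n\beta_\lambda$, using only those inputs. By (14), it earns at least $\varphi(n,n\beta_\lambda)+cn$ in expectation for large $T$. It then runs Algorithm 1 with budget $(T-n)\beta$.

The price $\lambda$ is optimal for both parts, so their fluid values sum to $\lambda\cdot B+Tg(\lambda)\ge\varphi(T,B)$. Using (10) and (11),
$$\mathrm{Reg}^\star(T,B)\ge(cK'-C)\sqrt T.$$
Choose $K'>C/c$, and then choose $K$ large enough that the window contains $B$. $\square$

*Proof of Corollary 1.* If some $\lambda\in\mathcal V$ has a profitable detour, Theorem 2 gives linear regret at $\beta_\lambda$. So statement 1 implies statement 2. If every price in $\mathcal V$ is detour-free, (13) holds for all $T$ and $B$, which gives statement 3. Statement 3 clearly implies statement 1. $\square$

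## 6. Conclusions

In a finite-state problem with i.i.d. inputs and bounded rewards, the value of knowing the future grows at one of four rates. With budgets and under Assumption 1, uniformly bounded regret has an exact explanation: at every vertex price, a stationary policy must be unbeatable on detours that rejoin its trajectory. Classical packing and matching meet this condition automatically, and so do some problems in which the order of arrivals matters.

Several questions remain. Our constants depend on the instance, and we have not tried to make them polynomial. The detour test is a finite computation, but we give no procedure for deciding whether a component's drift in Theorem 1 is exactly zero. Finally, we have not classified problems that combine growing budgets with modes that are not communicating and unichain.

## Appendix. Proof of Lemma 1

Let $w_\alpha$ be the optimal value with discount factor $\alpha<1$, and put $y_\alpha=\alpha w_\alpha$. Then
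$$(1-\alpha)w_\alpha(s)+y_\alpha(s)=\mathbb E\max_{s'\in N_\theta(s)}\{m_\theta(s,s')+y_\alpha(s')\}.\tag{15}$$
Choose a sequence $\alpha\uparrow1$ along which $(1-\alpha)w_\alpha$ converges to a function $g$, and each difference $y_\alpha(s)-y_\alpha(s')$ converges to some $e(s,s')\in[-\infty,\infty]$.

Put $s$ and $s'$ on the same *level* if $e(s,s')$ is finite. The levels are totally ordered. The function $g$ is constant on each level and nondecreasing in this order.

Define $\pi(s,\theta)$ by choosing the highest level that meets $N_\theta(s)$. Within that level, maximize $m_\theta(s,s')+e(s',s^\circ)$, where $s^\circ$ is a fixed state of the level. Break ties in a fixed order.

Because rewards are bounded, $\pi$ attains the maximum in (15) up to $o(1)$, uniformly in $\theta$. So $y_\alpha$ satisfies the following fixed linear system in $h$ with residual $o(1)$:
$$g(s)+h(s)=\mathbb E\bigl[m_\theta(s,\pi(s,\theta))+h(\pi(s,\theta))\bigr]\quad\text{for all }s,$$
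$$h(s)-h(s')=e(s,s')\quad\text{for }s,s'\text{ on the same level}.$$

The range of a finite matrix is closed, so the system is solvable. It has an exact solution within $o(1)$ of $y_\alpha$. Take such a solution $h$, with $\alpha$ so close to one that distinct levels are more than $2$ apart. Then $\pi$ maximizes $m_\theta(s,s')+h(s')$ exactly, which gives the second equation of the lemma.

Multiplying (15) by $1-\alpha$ and passing to the limit gives the first equation. The policy $\pi$ attains its maximum because it selects the highest available level.

Finally, let $S_n$ be the state at time $n$ under any online policy. The first equation gives $\mathbb Eg(S_n)\le g(s_0)$. The second bounds the expected reward in period $n+1$ by
$$\mathbb E[g(S_n)+h(S_n)-h(S_{n+1})].$$
Both are equalities under $\pi$. Summing over $n$ proves the lemma. $\square$
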